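# Conjugate Gradients at the Boundary of the Fixed-Rank Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Pursuit solves its subproblems by Fletcher–Reeves conjugate gradients on a manifold that is not closed and has unbounded curvature. We ask what this solver guarantees when its iterates lose rank in the limit. We first show that, with the projection transport, some cluster point is always critical on its own stratum, with no assumption on singular values. We then show that the Riemannian gradient need not tend to zero along any subsequence, even for noiseless data and an arbitrarily small RIP constant. Finally, we show that every fixed restart period destroys the first guarantee.

## 1. Problem Setting for NRCG

Riemannian Pursuit (RP; Tan et al., 2014) minimizes

$$f(X)=\tfrac12\|\mathcal A(X)-\mathbf b\|^2 \tag{1}$$

over the manifolds $\mathcal M_r$ of $m\times n$ matrices of rank $r$, for increasing $r$. Matrix norms below are Frobenius norms. Let $P_X$ be the projection onto the tangent space at $X$, and let $g_k=P_{X_k}\nabla f(X_k)$. Algorithm 1 gives the inner solver, NRCG. We write it in terms of $d_k=\zeta_k/\|g_k\|^2$, where $\zeta_k$ is the usual Fletcher–Reeves direction.

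**Algorithm 1** NRCG with strong Wolfe steps.

1. Given $X_0\in\mathcal M_r$ and $0<c_1<c_2<1/2$, set $d_0=-g_0/\|g_0\|^2$ and $k=0$.
2. Let $Y_k(t)$ be the rank-$r$ truncated SVD of $X_k+td_k$.
3. Choose $t_k>0$ such that $X_{k+1}=Y_k(t_k)\in\mathcal M_r$ and the transport $T_k$ of $d_k$ to $X_{k+1}$ satisfy
$$f(X_{k+1})\le f(X_k)+c_1t_k\langle g_k,d_k\rangle,\qquad |\langle g_{k+1},T_k\rangle|\le c_2|\langle g_k,d_k\rangle|. \tag{2}$$
4. Set $d_{k+1}=T_k-g_{k+1}/\|g_{k+1}\|^2$, increase $k$, and go to 2.

We treat three transports. The *projection* transport is $T_k=P_{X_{k+1}}d_k$, and for it we put $\alpha_k=1$. The two *differentiated* transports (Sato & Iwai, 2015) are $T_k=\alpha_kY_k'(t_k)$, where $\alpha_k$ is either $\|d_k\|/\|Y_k'(t_k)\|$ or the minimum of this ratio and 1. In every case $\|T_k\|\le\|d_k\|$.

A *run* is an infinite sequence generated in this way, with all $g_k\ne0$. A *restart* resets $d_k$ to $-g_k/\|g_k\|^2$.

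Theorem 2 in the supplement of Tan et al. (2014) asserts that

$$\liminf_{k\to\infty}\|g_k\|=0, \tag{3}$$

with no condition on the starting point or the singular values. The general theory (Ring & Wirth, 2012; Sato & Iwai, 2015) needs a uniform Lipschitz condition along search curves. However, the curvature of $\mathcal M_r$ grows like $1/\sigma_r(X)$, and Vandereycken (2013) adds a penalty to keep $\sigma_r$ away from zero. We therefore ask: *what does the unmodified recursion guarantee when $\sigma_r(X_k)\to0$?*

The closest work is that of Levin et al. (2023). They exhibit a gradient method that converges to a non-stationary matrix of lower rank, but (3) holds in their example. Olikier et al. (2023, Proposition 7.21) show that curvature invalidates an assumption used to analyze another rank-adaptive method. Known remedies obtain strong stationarity guarantees by changing the algorithm, through rank reductions (Olikier et al., 2022) or smooth lifts (Levin et al., 2023; Rebjock & Boumal, 2024).

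Two classical ideas enter our proofs. Wolfe (1975) viewed conjugate directions as averages of past gradients, and showed that steepest descent can stall at a kink. Powell (1977) observed that a long Fletcher–Reeves direction tends to stay long.

## 2. Main Theoretical Results

Let $r<\min(m,n)$, and define

$$\Phi(X)=\big(\nabla f(X)X^{\mathsf T},\,X^{\mathsf T}\nabla f(X)\big),\qquad \omega(X)=\|\Phi(X)\|.$$

We call $X$ *critical* if $\omega(X)=0$, that is, if the Riemannian gradient on $\mathcal M_{\operatorname{rank}X}$ vanishes at $X$. On the matrices of rank at most $r$, this is Clarke stationarity. Mordukhovich stationarity requires in addition that $\operatorname{rank}\nabla f(X)\le\min(m,n)-r$ (Hosseini et al., 2019).

**Theorem 1.** *Let $f$ be any function with an $L$-Lipschitz gradient. Consider a run with $\|X_k\|\le R$, and let $\Gamma$ bound $\|\nabla f\|$ on this ball.*

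*(a) With the projection transport, $\liminf\omega(X_k)=0$, so some cluster point is critical. The same holds for the differentiated transports if $\sum_{i\le k}|1-\alpha_i|=o(\sqrt k)$.*

*(b) Let $0<\eta\le1$. With the projection transport and a restart every $\lceil96R^2\Gamma^2/\eta^2\rceil$ steps, an iterate with $\omega<\eta$ appears within $O(\eta^{-4})$ steps. The constant depends only on $c_1,c_2,L,R,\Gamma$.*

For (1), the iterates are bounded whenever the rank-$r$ RIP constant is below 1. Under the hypotheses of (a), claim (3) can fail only if $\lim f(X_k)$ is the value of $f$ at a critical matrix of lower rank. The next theorem shows that this does happen.

**Theorem 2.** *Fix $1\le r<\min(m,n)$, $0<c_1<c_2<1/2$, and any of the three transports. For every small $\varepsilon>0$, there are an operator $\mathcal A$ whose RIP constants of all orders are at most $\varepsilon$, a rank-$r$ matrix $\widehat X$ with $\sigma_r(\widehat X)=1$, and a run for $\mathbf b=\mathcal A(\widehat X)$ such that*

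$$\|X_0-\widehat X\|\le1+\varepsilon,\qquad \|g_k\|\ge\varepsilon\ \text{ for all }k.$$

*The run converges to a matrix of rank $r-1$. If $\min(m,n)=r+1$, this limit is not Mordukhovich stationary.*

Thus (3) is false as stated, and Clarke stationarity in Theorem 1 cannot be improved to Mordukhovich stationarity. The guarantee in Theorem 1 comes from the long memory of the recursion, as the next result shows.

**Theorem 3.** *Fix $2\le r<\min(m,n)$, $0<c_1<c_2<1/2$ and $\ell\ge1$. Use the projection transport and restart every $\ell$ steps. There are noiseless problems (1), with arbitrarily small RIP constants, on which a run converges to a matrix that is not critical.*

The positive result extends beyond matrices.

**Theorem 4.** *Let $\mathcal M$ be any embedded submanifold of a Euclidean space, and let $f$ be $C^1$ on that space. Consider a bounded run with the projection transport and any retraction for which $\|X_{k+1}-X_k\|=O(t_k\|d_k\|)$. Then some cluster point $X_*$ satisfies $\langle\nabla f(X_*),W(X_*)\rangle=0$ for every locally Lipschitz ambient vector field $W$ that is tangent to $\mathcal M$ at the points of $\mathcal M$.*

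Theorem 1 also gives RP a valid inner stopping test. Stop when $\omega(X)\le\eta$, and obtain $\widetilde X$ by discarding the singular values below $\sqrt\eta$. Then $\|P_{\widetilde X}\nabla f(X)\|\le\omega(X)/\sqrt\eta$ and $\|X-\widetilde X\|\le\sqrt{r\eta}$. Hence the Riemannian gradient at $\widetilde X$ has norm at most $(1+L\sqrt r)\sqrt\eta$.

The results have the following limits.

- Theorems 1 and 4 assume that steps satisfying (2) are found. In Theorems 2 and 3 we prove that such steps exist.
- Our counterexamples start from symmetric matrices (up to zero padding). We do not show that generic starts, or the warm starts of RP, fail.
- We do not know whether the condition on $\alpha_i$ in Theorem 1(a) is necessary.

## 3. Proof of Theorems 1 and 4

### 3.1. Key Lemmas

Put $S_k=\sum_{i=0}^k\|g_i\|^{-2}$, $S_{-1}=0$, $\kappa_k=-\langle g_k,d_k\rangle$ and $c_0=c_1(1-2c_2)/(1-c_2)$. The first lemma is due to Al-Baali (1985), and it uses no smoothness.

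**Lemma 1.** *For every $k$,*

$$\frac{1-2c_2}{1-c_2}\le\kappa_k\le\frac1{1-c_2}<2,\qquad \|d_k\|^2\le3S_k,\qquad c_0t_k\le f(X_k)-f(X_{k+1}).$$

*Proof.* We have $\kappa_0=1$ and $\kappa_{k+1}=1-\langle g_{k+1},T_k\rangle$. Induction with (2) gives the first claim, together with $|\langle g_{k+1},T_k\rangle|<1$. The second claim follows from

$$\|d_{k+1}\|^2=\|T_k\|^2+\frac{1-2\langle g_{k+1},T_k\rangle}{\|g_{k+1}\|^2}. \tag{4}$$

The third follows from (2). □

The Riemannian gradient is not Lipschitz near the boundary. We therefore test the recursion against other tangent vectors, which vary slowly.

**Lemma 2.** *Suppose that $\|g_k\|\le\Gamma$ for all $k$. For $i\le k\le j$, let $W_k$ be tangent at $X_k$, with $\|W_k\|\le B$ and $\langle g_k,W_k\rangle\ge\eta$. Suppose that $e_k=\langle W_{k+1},T_k\rangle-\langle W_k,d_k\rangle$ satisfies*

$$|e_k|\le\Lambda t_k\|d_k\|^2+B|1-\alpha_k|\,\|d_k\|\qquad(i\le k<j). \tag{5}$$

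*Then*

$$\eta\Big(1-\frac{S_{i-1}}{S_j}\Big)\le\frac{\sqrt3B\Gamma}{\sqrt{j+1}}\Big(2+\sum_{k=i}^{j-1}|1-\alpha_k|\Big)+\frac{3\Lambda}{c_0}\big(f(X_i)-f(X_j)\big). \tag{6}$$

*Proof.* With $T_{-1}=0$, we have $g_k/\|g_k\|^2=T_{k-1}-d_k$. Hence

$$\eta(S_j-S_{i-1})\le\sum_{k=i}^j\langle W_k,T_{k-1}-d_k\rangle=\langle W_i,T_{i-1}\rangle-\langle W_j,d_j\rangle+\sum_{k=i}^{j-1}e_k.$$

By Lemma 1, $\|T_{i-1}\|$ and all the $\|d_k\|$ are at most $\sqrt{3S_j}$, and $\sum_{k=i}^{j-1}t_k\le(f(X_i)-f(X_j))/c_0$. Divide by $S_j$ and use $S_j\ge(j+1)/\Gamma^2$. □

### 3.2. Proof of Theorem 1

Fix $\eta\in(0,1]$, and let

$$(A_k,B_k)=\frac{\Phi(X_k)}{\max(\omega(X_k),\eta)},\qquad W_k=A_kX_k+X_kB_k.$$

Then $W_k$ is tangent at $X_k$ and $\|W_k\|\le B:=\sqrt2R$. Moreover, $\langle g_k,W_k\rangle=\omega(X_k)$ whenever $\omega(X_k)\ge\eta$.

We verify (5). Let $N(t)=X_k+td_k-Y_k(t)$. Since $Y_k(t)$ is a best rank-$r$ approximation, $\|N(t)\|\le t\|d_k\|$. Thus $\|X_{k+1}-X_k\|\le2t_k\|d_k\|$. The map $\Phi$ is $\sqrt2(LR+\Gamma)$-Lipschitz on the ball, and $(A_k,B_k)$ is the projection of $\Phi(X_k)/\eta$ onto the unit ball. Therefore

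$$\|W_{k+1}-W_k\|\le\big(2\sqrt2+4R(LR+\Gamma)/\eta\big)\,t_k\|d_k\|.$$

For the projection transport, $\langle W_{k+1},T_k\rangle=\langle W_{k+1},d_k\rangle$. For the other two, differentiate $NY_k^{\mathsf T}=0$ and $Y_k^{\mathsf T}N=0$ at $t_k$:

$$(Y_k'-d_k)X_{k+1}^{\mathsf T}=NY_k'^{\mathsf T},\qquad X_{k+1}^{\mathsf T}(Y_k'-d_k)=Y_k'^{\mathsf T}N.$$

It follows that

$$|\langle W_{k+1},T_k-\alpha_kd_k\rangle|=|\langle A_{k+1},NT_k^{\mathsf T}\rangle+\langle B_{k+1},T_k^{\mathsf T}N\rangle|\le\sqrt2\,t_k\|d_k\|^2.$$

So (5) holds in all cases with $\Lambda=K/\eta$, where $K=5+4R(LR+\Gamma)$.

For (a), suppose that $\omega(X_k)\ge\eta$ for all large $k$. The values $f(X_k)$ converge, and $S_j\to\infty$. Letting $j\to\infty$ and then $i\to\infty$ in (6) gives $\eta\le0$, a contradiction.

For (b), consider a cycle throughout which $\omega\ge\eta$. Apply (6) to it, with $i=0$ and $j$ equal to its length. The first term on the right is at most $\eta/2$, so the cycle lowers $f$ by at least $c_0\eta^2/(6K)$. Since $f$ varies by at most $2R\Gamma$ on the ball, there are at most $12KR\Gamma/(c_0\eta^2)$ such cycles. □

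### 3.3. Proof of Theorem 4

Suppose that the conclusion fails. After scaling, every cluster point has a field $W$ of the stated kind with $\langle\nabla f,W\rangle>1$ nearby. The cluster set is compact. A finite partition of unity therefore gives one bounded Lipschitz field $W$, tangent to $\mathcal M$, with $\langle\nabla f,W\rangle\ge1$ on a neighborhood of the cluster set.

This neighborhood contains all late iterates. The vectors $W_k=W(X_k)$ satisfy (5), because $e_k=\langle W_{k+1}-W_k,d_k\rangle$. Letting $j\to\infty$ and then $i\to\infty$ in (6) gives $1\le0$. □

## 4. Proof of Theorems 2 and 3

### 4.1. Notation

We first take $m=n=2$ and $r=1$. For $0<\varepsilon\le1/100$, let

$$\mathcal H(X)=X+\varepsilon\operatorname{diag}(X_{22},X_{11}),\qquad \mathcal A=\mathcal H^{1/2},\qquad \widehat X=\operatorname{diag}(-1,0).$$

The operator $\mathcal H$ is self-adjoint, with spectrum in $[1-\varepsilon,1+\varepsilon]$. The gradient is $G(X)=\mathcal H(X)+\operatorname{diag}(1,\varepsilon)$.

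Put $u=(\sin x,\cos x)^{\mathsf T}$ and $v=(\cos x,-\sin x)^{\mathsf T}$, and let $\mathcal C$ be the cone of matrices $X=\sigma uu^{\mathsf T}$ with $\sigma>0$. We write symmetric tangent vectors at $X$ as

$$[a,b]=a\,uu^{\mathsf T}+b\,(uv^{\mathsf T}+vu^{\mathsf T}),\qquad \|[a,b]\|^2=a^2+2b^2.$$

Let $h=u^{\mathsf T}Gu$, $q=u^{\mathsf T}Gv$ and $w=v^{\mathsf T}Gv$, so that $g=[h,q]$. On $\mathcal C$ we have $G\succeq\operatorname{diag}(1,\varepsilon)$, and hence

$$\|g\|\ge h\ge\max(\varepsilon,\sin^2x),\qquad w\ge\cos^2x. \tag{7}$$

The task is to keep a run inside $\mathcal C$, although the truncated SVD can jump out of it.

Let $|x|_\pi$ be the distance from $x$ to $\pi\mathbb Z$. We start from any $X_0\in\mathcal C$ with $\sigma_0\le\varepsilon^2/4$ and $0<|x_0|\le3\sqrt\varepsilon$. On $\mathcal C$,

$$\varepsilon\sigma\le f(X)-f(0)\le\sigma+\sigma^2. \tag{8}$$

Thus $\sigma\le\varepsilon/2$ wherever $f(X)\le f(X_0)$. At such points, direct computation gives

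$$h\le\sin^2x+2\varepsilon,\quad q=\chi\sin x\cos x,\quad w\le2,\quad \|g\|\le\sqrt2\,|x|_\pi+2\varepsilon, \tag{9}$$

where $\chi=1-\varepsilon+\varepsilon\sigma\cos2x\in[1-2\varepsilon,1]$.

Conjugation by $\operatorname{diag}(-1,1)$ preserves the problem and sends $(x,b)$ to $(-x,-b)$. When analyzing one step with $b\ne0$, we may therefore assume $b>0$.

### 4.2. Key Lemma

Let $X\in\mathcal C$ and $d=[a,b]$ with $b>0$. Put $t_*=\sigma/|a|$ if $a<0$, and $t_*=\infty$ otherwise. For $0<t<t_*$, define $\delta\in(0,\pi/4)$ by $\tan2\delta=2tb/(\sigma+ta)$. This angle increases with $t$, and it tends to $\pi/4$ as $t\to t_*$ if $a\le0$. Bars denote quantities at $Y(t)$.

**Lemma 3.** *For $0<t<t_*$, the point $Y(t)$ lies in $\mathcal C$ and has angle $x+\delta$. In the basis $(\bar u,\bar v)$, the matrix of $d$ is $\begin{pmatrix}\bar a&\bar b\\ \bar b&-\nu\end{pmatrix}$, where*

$$t\bar a>-\sigma\cos^2\delta,\qquad t\bar b=\sigma\sin\delta\cos\delta,\qquad \nu=(b+\bar b)\tan\delta. \tag{10}$$

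*The transport is $T=\alpha[\bar a,\mu\bar b]$ with $\alpha\ge1$, where $\mu=1$ for the projection and $\mu=\cos^2\delta$ otherwise. Moreover,*

$$\tfrac12\delta^2\|d\|\le\nu\le\sqrt2\,\|d\|\tan\delta,\qquad \|[\bar a,\mu\bar b]\|^2\ge\|d\|^2-5\nu^2. \tag{11}$$

*The slope $s(t)=\bar h\bar a+2\mu\bar q\bar b=\langle\bar g,T\rangle/\alpha$ satisfies*

$$s(t)-s(0)=J+\bar w\nu-2(1-\mu)\bar q\bar b,\qquad 0\le J\le2t\|d\|^2. \tag{12}$$

*For the differentiated transports, $s(t)=\frac{d}{dt}f(Y(t))$. For the projection,*

$$f(Y(t))-f(X)\le t\,s(t). \tag{13}$$

*Proof.* The eigenvalues of $X+td$ are $\lambda_+=tb\cot\delta$ and $\lambda_-=-tb\tan\delta$, with eigenvectors $\bar u$ and $\bar v$. Since $\lambda_+>|\lambda_-|$, we get $Y=\lambda_+\bar u\bar u^{\mathsf T}$. Subtracting $X$ from $X+td$ in this basis gives (10).

First-order perturbation theory gives $\lambda_+'=\bar a$ and $\delta'=\bar b/(\lambda_+-\lambda_-)$. Hence $Y'=[\bar a,\bar b\cos^2\delta]$. Its norm is at most $\|d\|$, so $\alpha\ge1$.

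If $a\le0$, then $\nu=b\sin2\delta-a\sin^2\delta\ge\|d\|\sin^2\delta$. If $a>0$, then $a\tan\delta<b$, so $\nu\ge b\tan\delta\ge\|d\|\tan^2\delta/\sqrt3$. Either bound implies $\nu\ge\delta^2\|d\|/2$. The upper bound on $\nu$ follows from $b,\bar b\le\|d\|/\sqrt2$. Also,

$$\|d\|^2-\|[\bar a,\mu\bar b]\|^2\le\nu^2+4\bar b^2\sin^2\delta\le5\nu^2.$$

Next, $\langle G(Y),d\rangle=\bar h\bar a+2\bar q\bar b-\bar w\nu$. This gives (12) with $J=\langle\mathcal H(Y-X),d\rangle$. We have $Y-X=td+tb\tan\delta\,\bar v\bar v^{\mathsf T}$, and the last term has norm at most $t\|d\|/\sqrt2$. The bounds on $J$ now follow from the spectrum of $\mathcal H$.

Finally, for $\mu=1$, convexity gives

$$f(Y)-f(X)\le\langle G(Y),Y-X\rangle=t\,s(t)-t\bar w\bar b\tan\delta\le t\,s(t).\qquad\square$$

For every transport, $f(Y(t))\le f(X)$ as long as $s\le0$ on $[0,t]$. If $f(X)\le f(X_0)$, then (9) is available on this part of the curve.

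### 4.3. Proof of Theorem 2

Fix $\delta_1\in(0,1/200]$ with $e^{\delta_1/2}c_1<c_2$. Let $D$ be a large constant that depends only on $\delta_1$, and not on $\varepsilon$. A state $(X,d)$ is *admissible* if

$$X\in\mathcal C,\quad f(X)\le f(X_0),\quad d=[a,b]\text{ with }b\ne0,\quad \|d\|\ge D,\quad -2<\langle g,d\rangle<0.$$

We need bounds on the step, the length of the direction and the angle. They are stated here and proved in Section 4.5. A superscript $+$ denotes the next state.

**Lemma 4.** *From an admissible state, $s$ has a first zero $\bar t<t_*$, and $\delta(\bar t)\le\delta_1$. The interval $(0,\bar t)$ contains an open interval of steps satisfying (2). Every open subinterval of $(0,\bar t)$ contains steps with $b^+\ne0$.*

Call a step *short* if it satisfies (2) and $t\le\bar t$. After a short step $\kappa^+\ge1$, and so $\|d^+\|\ge1/\|g^+\|$.

**Lemma 5.** *A short step from an admissible state satisfies $\|d^+\|\ge e^{-\delta/2}\|d\|$. If $|x|_\pi\le1/100$, then $\|d^+\|\ge\|d\|$.*

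**Lemma 6.** *Consider a short step from an admissible state with $b>0$.*

*(a) If $|x^+|_\pi\ge1/200$, then $b^+>0$.*

*(b) If $-1/50\le x^+<0$, then $b^+>0$.*

*(c) If $3\sqrt\varepsilon<x^+\le1/50$, then $x>x^+/3$.*

*Proof of Theorem 2.* We take short steps with $b^+\ne0$. By Lemmas 1 and 4, this can be continued forever provided that $\|d_k\|\ge D$ is maintained.

Call an iterate a *visit* if $|x_k|_\pi\le3\sqrt\varepsilon$. At a visit, (9) gives $\|d_k\|\ge1/(5\sqrt\varepsilon)$, which is at least $10D$ for small $\varepsilon$. The starting point is a visit, and $b_0\ne0$ because $q_0\ne0$. Let $I=\{x:|x|_\pi\le1/100\}$. After a visit the run goes through the following phases, any of which may last forever.

1. While $x_k\in I$, the length $\|d_k\|$ does not decrease, by Lemma 5. The first iterate outside $I$ therefore has $\|d_k\|\ge10D$.
2. The step that leaves $I$, and every step that starts outside $I$, ends with $|x^+|_\pi\ge1/200$. By Lemma 6(a), the angle moves monotonically toward the next component of $I$. It travels at most $\pi$ before arriving. By Lemma 5, $\|d_k\|\ge10e^{-\pi/2}D>D$ up to and including the arrival.
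3. On arrival, the angle is moving toward the nearest multiple of $\pi$. By Lemma 6(b,c), it keeps doing so, without passing that multiple, until the next visit. It stays in $I$, so $\|d_k\|$ does not decrease.

The run is therefore infinite and stays in $\mathcal C$. By (7), $\|g_k\|\ge\varepsilon$ for all $k$.

We next show that $X_k\to0$. Since $\alpha\ge1$ and $s(t_k)\le0$, condition (2) gives $s(t_k)-s(0)\ge(1-c_2)\kappa_k\ge1/2$. On the other hand, (9)–(12) give

$$s(t_k)-s(0)\le2t_k\|d_k\|^2+3\nu\le8t_k\|d_k\|^2/\sigma_k.$$

Lemma 1 gives $\|d_k\|^2\le3(k+1)/\varepsilon^2$. Using (8), we obtain

$$f(X_k)-f(X_{k+1})\ge c_1t_k\ge\frac{c_1\varepsilon^2}{96(k+1)}\big(f(X_k)-f(0)\big).$$

The harmonic series diverges, so $f(X_k)\to f(0)$. By (8), $X_k\to0$.

For general $r,m,n$, add a diagonal block $I_{r-1}$ to both $\widehat X$ and $X_0$, and pad with zeros. Let $\mathcal H$ act as the identity on all new entries. Gradients and directions remain supported on the $2\times2$ block. The truncated SVD acts blockwise, because $|\lambda_-|<\lambda_+\le\varepsilon/2$ along every step. The limit has rank $r-1$, and the gradient there has rank 2. When $\min(m,n)=r+1$, this exceeds $\min(m,n)-r$. □

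The proof also works with $\mathcal H$ equal to the identity and $f(X)=\frac12\|X+\operatorname{diag}(1,\varepsilon)\|^2$. So (3) fails even for the best rank-one approximation of a fully observed $2\times2$ matrix.

### 4.4. Proof of Theorem 3

By padding, it suffices to take $r=2$ and $m=n=3$. Use the problem above with one added diagonal entry, and write the iterates as $\operatorname{diag}(1+\xi_k,X_k)$ with $X_k\in\mathcal C$. The objective is $\xi^2/2+f(X)$. Choose $\varepsilon$ small in terms of $\ell$ and $D$, then $\sigma_0\le c_1\varepsilon^2/(16\ell)$, and finally a small $\xi_0>0$.

We maintain the following conditions by induction:

$$\xi_0/2\le\xi_k\le2\xi_0,\qquad \kappa_k\ge1,\qquad |x_k|\le3^{\ell+1}\sqrt\varepsilon,\qquad b_k\ne0.$$

The added entry $p_k$ of the direction is a sum of at most $\ell$ terms $-\xi_i/\|g_i\|^2$. Hence $|p_k|\le2\ell\xi_0/\varepsilon^2$, and its contribution to the slope is at most $\tau=4\ell\xi_0^2/\varepsilon^2$ in absolute value. For small $\tau$, the slope of the $2\times2$ block satisfies $-2<s(0)<-1/2$. By (9) and the bound on $|x_k|$, the block direction then has norm at least $D$. The block state is admissible.

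Choose $t_k<\bar t$ with $s(t_k)/s(0)$ in the middle half of $(c_1,c_2)$. We can also ensure $b_{k+1}\ne0$. Before a restart, this only excludes $x_{k+1}=0$. Otherwise it follows from the proof of Lemma 4, which uses only that $\|g^+\|^2$ is analytic in $t$ and at least $\bar h^2+2\bar q^2$.

By (13), the block objective falls by at least $c_1t_k/2$. Thus $\sum_{i\le k}t_i\le4\sigma_0/c_1$, and

$$|\xi_{k+1}-\xi_0|\le\frac{4\sigma_0}{c_1}\cdot\frac{2\ell\xi_0}{\varepsilon^2}\le\frac{\xi_0}2.$$

The added entry therefore changes both slopes, and the decrease divided by $t_k$, by at most $\tau$. For small $\tau$, the full step satisfies (2) and ends with a negative slope. In particular, $\kappa_{k+1}\ge1$.

Parts (b) and (c) of Lemma 6 still apply, since their proofs do not depend on the value of $\|g^+\|$. Each cycle starts with $b=-q/\|g\|^2$, so the angle moves toward 0 until the first visit of that cycle. Afterwards, each step satisfies $|x^+|\le\max(3\sqrt\varepsilon,3|x|)$. A cycle has $\ell$ steps, so the bound on $|x_k|$ is preserved.

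Finally, $\sum t_k<\infty$ and $\|d_k\|^2\le3\ell/\varepsilon^2$, so the iterates converge. At the limit $\xi\ge\xi_0/2$. The first diagonal entry of each component of $\Phi$ equals $(1+\xi)\xi\ne0$, so the limit is not critical. □

### 4.5. Detailed Proof of the Three Bounds

#### 4.5.1. Proof of Lemma 4

By (10), $2(1-\mu)\bar b\le\nu\sin2\delta$. As long as $s\le0$ on $[0,t]$, equations (7), (9) and (12) give

$$2>s(t)-s(0)\ge\nu\,Q(x,\delta), \tag{14}$$

where

$$Q(x,\delta)=\cos^2(x+\delta)-\sin2\delta\,\max\{0,\sin(x+\delta)\cos(x+\delta)\}.$$

For every $x$, we have $Q(x,\delta)>0$ for all small $\delta>0$. This follows from continuity if $\cos x\ne0$, and from $Q=\sin^2\delta$ if $\cos x=0$. By periodicity and compactness, there is $c>0$ such that every $x$ has a $\delta_x\in[c,\delta_1]$ with $Q(x,\delta_x)\ge c$.

Take $D\ge4/c^3$. By (11) and (14), $\delta$ cannot reach $\delta_x$ while $s$ remains nonpositive. If $a<0$, then $\delta\to\pi/4$, so $s$ has a zero before $t_*$. If $a\ge0$, then $\lambda_+\ge tb\to\infty$. This is incompatible with $f(Y(t))\le f(X)$, so again $s$ has a zero. In both cases $\delta(\bar t)\le\delta_1$.

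For $\delta\le1/200$, inequality (11) gives

$$\|[\bar a,\mu\bar b]\|^2\ge(1-10\tan^2\delta)\|d\|^2\ge e^{-\delta}\|d\|^2. \tag{15}$$

Hence $\alpha\le e^{\delta_1/2}$ on $[0,\bar t]$. Choose $c'\in(e^{\delta_1/2}c_1,c_2)$, and let $t'$ be the first time at which $\alpha s(t)=c's(0)$. Then $t'<\bar t$, and $s<c_1s(0)$ on $[0,t']$. By integration or by (13), both conditions in (2) hold strictly at $t'$. They therefore hold on an interval around $t'$.

It remains to examine

$$b^+=\alpha\mu\bar b-\bar q/\|g^+\|^2. \tag{16}$$

Suppose first that $a>0$. Comparing traces gives $\bar a=a+\nu>0$. Then $b^+=0$ would force $\bar q>0$, and hence $s(t)>0$. This is impossible for $t<\bar t$.

Now suppose that $a\le0$. The function (16) is analytic on $(0,t_*)$, so it suffices to find one point where it is nonzero. At both $\delta=\pi/12$ and $\delta=\pi/6$, we have

$$\bar b=b\cos2\delta+|a|\sin\delta\cos\delta\ge\|d\|/4,\qquad \alpha\mu\ge3/4.$$

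At one of these two angles, $|x+\delta|_\pi\ge\pi/24$. There (7) gives $|\bar q|/\|g^+\|^2\le1/\sin^2(\pi/24)$. So $b^+>0$ at that point when $D$ is large. □

#### 4.5.2. Proof of Lemma 5

A short step has $\langle g^+,T\rangle\le0$. By (4), $\|d^+\|^2\ge\|T\|^2+\|g^+\|^{-2}$. The first claim follows from (15) and $\alpha\ge1$.

If $|x|_\pi\le1/100$, then $Q(x,\delta)\ge2/3$, and (14) gives $\nu\le3$. By (11), $\|T\|^2\ge\|d\|^2-45$. By (9), $\|g^+\|\le1/10$. Hence $\|d^+\|^2\ge\|d\|^2+55$. □

#### 4.5.3. Proof of Lemma 6

For (a), write $T=[a_T,b_T]$ with $b_T>0$, and let $h_*=\sin^2(1/200)$. We have $\bar h\ge h_*$, $|\bar q|\le1/2$ and $|\bar ha_T+2\bar qb_T|<1$. Thus $|a_T|\le(1+b_T)/h_*$. Since $\|T\|\ge D/2$ by (15), a large $D$ forces $b_T>1/h_*\ge|\bar q|/\|g^+\|^2$. Now apply (16).

For (b), equation (9) gives $\bar q<0$. Both terms of (16) then contribute positively.

For (c), combining $s(t)\le0$ with (10) gives $2\mu\bar q\tan\delta<\bar h$. In the stated range, (9) gives $\mu\bar q\ge0.95\,x^+$ and $\bar h\le\frac{11}{9}(x^+)^2$. Hence $\delta<\frac23x^+$, and $x=x^+-\delta>x^+/3$. □
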